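\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Distribution of eigenvalues of deformed random band matrices:\\ universality and boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvalues of $(R+\sigma X)/\sqrt{2b_n+1}$. Here $X$ is an $n\times n$ periodic or non-periodic band matrix of bandwidth $b_n$ with iid entries of mean zero and variance one, and $R$ is any deterministic matrix with $\|R\|_{\HS}^2=O(nb_n)$. If $b_n/\log n\to\infty$, we show that the empirical spectral distribution is asymptotic, in probability, to an explicit measure which does not depend on the law of the entries. No density and no higher moment is needed. For entries satisfying a power-type small ball bound, $b_n\to\infty$ is enough. Under convergence assumptions on $R$, we compute the limit for circulant $R$ in the periodic case, and for band Toeplitz $R$ and $b_n=o(n)$ in the non-periodic case. The two limits can differ. We also show that universality can fail when $b_n\to\infty$ and $b_n\le\sqrt{\log n}$.
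\end{abstract}

\section{Introduction}

Random band matrices (RBM) go back to Wigner \cite{Wig}, and they are a standard model for disordered systems with interactions of finite range \cite{FM}. This paper is about the eigenvalues of the non-Hermitian matrix
\[
Y=\frac{1}{\sqrt{2b_n+1}}(R+\sigma X),
\]
where $X$ is an $n\times n$ RBM of bandwidth $b_n$ and $R$ is deterministic.

Let $\mu_n=\frac1n\sum_i\delta_{\lambda_i(Y)}$ be the empirical spectral distribution (ESD) of $Y$. When the band fills the whole matrix and $R=0$, the ESD converges to the circular law. This was established in increasing generality through the work of Ginibre \cite{Gin}, Girko \cite{Gir}, Bai \cite{Bai}, and Tao and Vu \cite{TV}, among others. Tao and Vu deduced it from a stronger statement, the universality principle: for \emph{every} $R$ obeying a Hilbert--Schmidt bound, the asymptotic behaviour of $\mu_n$ is the same for \emph{every} entry law with mean zero and variance one. Following Girko, one starts from the identity
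\[
\mu_n=\frac1{2\pi}\Delta u_n,\qquad u_n(z)=\frac1n\log|\det(Y-zI)|,
\]
and expresses $u_n(z)$ through the singular values of $Y-zI$. With this application in view, Jana and Soshnikov \cite{JS} studied the singular values of $Y$ for band matrices $R$ and $X$, in connection with the equation of Dozier and Silverstein \cite{DS}. They did not treat the small singular values, which are needed to pass to the eigenvalues.

Later work on the eigenvalues has concentrated on $R=0$. The circular law was obtained for certain polynomially growing bandwidths by Jain, Jana, Luh and O'Rourke \cite{JJLO} and by Tikhomirov \cite{Tik}. Han \cite{Han} reached arbitrarily slowly growing bandwidths under density and moment assumptions. He also treated real subgaussian discrete laws for periodic full-block bands of width much larger than $\log n$. Han and Song \cite{HS} compared the determinant with its second moment. This allowed them to handle general variance profiles and a diagonal $R$, under a Dini condition which excludes atoms. See \cite[Section 1.3]{HS} for a fuller account.

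We prove the universality principle of Tao and Vu, in probability, for band matrices with $b_n/\log n\to\infty$. The entries only need a finite variance, and $R$ need not be diagonal, normal, banded, or bounded in norm. The deformation also produces two effects which do not occur for full matrices. First, periodic and non-periodic matrices may have different limiting eigenvalue distributions, although their singular values have the same asymptotic distribution for every shift $z$. Second, universality is false under the sole assumption $b_n\to\infty$.

In Section \ref{s:main} we define the model and state the results. Section \ref{s:univ} contains the proof of universality. Sections \ref{s:per} and \ref{s:nonper} identify the periodic and non-periodic limits, and Section \ref{s:fail} gives the counterexample. Two probabilistic estimates are proved in Section \ref{s:prob}. The remaining tools are collected in Section \ref{s:app}.

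\section{Main Results}\label{s:main}

Put $c_n=2b_n+1$, and suppose that $c_n\le n$.

\begin{dfn}[Band]
The \emph{non-periodic band} is the set of $(i,j)\in\{1,\dots,n\}^2$ with $|i-j|\le b_n$. The \emph{periodic band} is the set of $(i,j)$ with $\min(|i-j|,n-|i-j|)\le b_n$.
\end{dfn}

Let $X=(x_{ij})$ vanish outside one of these two bands. Fix $\sigma>0$ and put $Y=(R+\sigma X)/\sqrt{c_n}$. We make the following assumptions.
\begin{enumerate}
\item[(a)] The entries of $X$ in the band are independent copies of a fixed complex random variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$.
\item[(b)] $R$ is a deterministic $n\times n$ matrix, and $\|R\|_{\HS}^2\le Knc_n$ for a constant $K$.
\item[(c)] At least one of the following holds:
\begin{enumerate}
\item[(i)] $b_n/\log n\to\infty$;
\item[(ii)] $b_n\to\infty$, and for some $K_0,\beta>0$,
\begin{equation}\label{holder}
\sup_{\zeta\in\C}\Pb(|\xi-\zeta|\le r)\le K_0r^\beta\qquad(r>0).
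\end{equation}
\end{enumerate}
\end{enumerate}

For a square matrix $M$ and index sets with $|I|=|J|$, let $M[I|J]$ be the determinant of the matrix left after deleting the rows in $I$ and the columns in $J$. The submatrix with rows $I$ and columns $J$ is denoted by $M_{I,J}$. Empty determinants and permanents equal one.

Suppose that $M$ has independent entries, with matrix of means $A$ and matrix of variances $S$. Expand $\det M$ in the centred entries. Distinct monomials are orthogonal, so
\begin{equation}\label{second}
\E|\det M|^2=\sum_{|I|=|J|}|A[I|J]|^2\per(S_{I,J}).
\end{equation}
In particular,
\[
Z_n(z):=\E|\det(Y-zI)|^2
\]
does not depend on the law of $\xi$. It is a positive sum of squared moduli of polynomials in $z$, and $Z_n(z)\sim|z|^{2n}$ at infinity. Hence
\[
\nu_n:=\frac1{4\pi n}\Delta\log Z_n
\]
is a probability measure on $\C$, determined by $R$, $\sigma$ and the band.

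\begin{thm}[Universality]\label{t:univ}
Assume (a)--(c), with either band. For every $z\in\C$,
\begin{equation}\label{quenched}
\frac1n\log|\det(Y-zI)|^2-\frac1n\log Z_n(z)\to0\quad\text{in probability}.
\end{equation}
For every bounded continuous $f:\C\to\R$, we have $\int f\,d\mu_n-\int f\,d\nu_n\to0$ in probability.
\end{thm}

The main case is (i), where nothing is assumed about $\xi$ beyond (a). In case (ii) with diagonal $R$, a deterministic approximation of $\mu_n$ is already given by \cite[Theorem 1.3]{HS}.

We now describe two explicit limits. For $s>0$ and a probability measure $H$ on $\C$ with finite second moment, define
\begin{equation}\label{V}
V(H,s;z)=\frac12\sup_{u>0}\left\{\int\log(u+|\lambda-z|^2)\,dH(\lambda)-\frac us\right\}.
\end{equation}

\begin{thm}[Periodic band]\label{t:per}
Assume (a)--(c) with the periodic band. Let $R$ be circulant, and suppose that the ESD of $R/\sqrt{c_n}$ converges weakly to $H$. Then $\mu_n$ converges weakly in probability to $\frac1{2\pi}\Delta V(H,\sigma^2;\cdot)$.
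\end{thm}

This limit is the Brown measure of the sum of a normal element with law $H$ and a free circular element of variance $\sigma^2$; see \cite{Zho}. It is the measure that appears for full matrices \cite{Sni,TV}. We will not use this interpretation.

\begin{thm}[Non-periodic band]\label{t:nonper}
Assume (a) and (c) with the non-periodic band, and let $b_n=o(n)$. Let $R/\sqrt{c_n}$ be the Toeplitz matrix $(a_{n,j-i})_{i,j}$ with symbol
\[
a_n(\zeta)=\sum_{|d|\le b_n}a_{n,d}\zeta^d,\qquad \sum_d|a_{n,d}|^2\le K.
\]
Suppose that for each $t\in\R$ the law of $a_n(e^{t/b_n+i\theta})$, with $\theta$ uniform on $[0,2\pi]$, converges weakly to a measure $H_t$. Put $\sigma_t^2=\sigma^2\sinh(2t)/(2t)$ and $\sigma_0^2=\sigma^2$. Then $\mu_n$ converges weakly in probability to
\[
\frac1{2\pi}\Delta\Big(\min_{t\in\R}V(H_t,\sigma_t^2;\cdot)\Big).
\]
\end{thm}

For $R=0$, both theorems give the uniform law on the disc of radius $\sigma$. In general, the periodic matrix with symbol $a_n$ corresponds to $t=0$, which need not be the minimizer. For example, take $a_n(\zeta)=\gamma\zeta^{b_n}$ with $\gamma>\sigma$. Then $V(H_t,\sigma_t^2;0)=\log\gamma+t$ for small $|t|$. The two potentials therefore differ near $z=0$, and the two limit measures differ by Remark \ref{r:limit}. Yet the two matrices can be coupled so that their difference has rank at most $2b_n=o(n)$. So the limiting singular value distributions of $Y-zI$ do not determine the eigenvalue distribution.

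Theorem \ref{t:nonper} is a random counterpart of the theorems of Schmidt and Spitzer \cite{SS} and Hirschman \cite{Hir} on band Toeplitz matrices. The parameter $t$ is the imaginary gauge field of Hatano and Nelson \cite{HN}. Minimizing a potential over this field is the basis of the amoeba formula proposed in \cite{WSW} for translation invariant operators.

Our last result shows that case (i) needs some lower bound on the growth of $b_n$.

\begin{thm}[Failure of universality]\label{t:fail}
Let $b_n\to\infty$ and $b_n\le\sqrt{\log n}$. Take the periodic band and $\sigma=1$. There are circulant matrices $R$, supported in the band and with entries in $\{0,1,-1\}$, and a bounded continuous function $f$ such that
\[
\liminf_{n\to\infty}\left(\E\int f\,d\mu_n^{\mathrm G}-\E\int f\,d\mu_n^{\pm}\right)>0.
\]
Here $\mu_n^{\mathrm G}$ and $\mu_n^\pm$ are the ESDs of $Y$ for standard Gaussian entries and for uniform $\pm1$ entries.
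\end{thm}

We do not decide whether the ESD is universal for bandwidths between $\sqrt{\log n}$ and $\log n$. For \eqref{quenched}, the scale $\log n$ cannot be lowered. Indeed, if $\Pb(\xi=0)>0$ and $b_n\le c\log n$ with $c$ small, then $X$ has a zero column with probability tending to one.

The comparison of a determinant with its second moment is the strategy of \cite{HS}, but our proof of it is different. We replace $|\det(Y-zI)|^2$ by a sum of squared minors in which a small proportion of the rows and columns is missing in every part of the band. By antisymmetry, this sum is a quadratic function of \emph{large stable rank} in each piece of a column, whatever $R$ is. It can therefore be compared with its expectation even for discrete entries. We then put the missing rows and columns back one pair at a time. A least singular value estimate is needed only once, for a single dense block. The gradual removal of a truncation of the determinant is related in spirit to the method of Sah, Sahasrabudhe and Sawhney \cite{SSS} for sparse iid matrices.

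\section{Proof of Theorem \ref{t:univ}}\label{s:univ}

Fix $z$, and write $b=b_n$, $Z=Z_n(z)$ and
\[
M=Y-zI=A+\frac{\sigma}{\sqrt{c_n}}X .
\]
The constants $C$ depend only on $\sigma$, on the law of $\xi$, and on a bound for $\|A\|_{\HS}^2/n$. All estimates are uniform over matrices $A$ obeying such a bound. We say that an event holds with high probability if its probability tends to one. Markov's inequality gives the upper bound in \eqref{quenched}. So we have to prove that, for each $\eps>0$,
\begin{equation}\label{goal}
|\det M|^2\ge e^{-\eps n}Z\quad\text{with high probability}.
\end{equation}

Fix $0<\delta<1/4$ and set
\[
w=\lfloor b/10\rfloor,\qquad m=2w,\qquad \ell=\lfloor n/m\rfloor,\qquad k=\lfloor\delta w\rfloor .
\]
Intervals of integers are read modulo $n$ in the periodic case, and are intersected with $[1,n]$ in the non-periodic case. For $1\le s\le\ell$, let $B_s=((s-1)m,sm]$. Its midpoint $o_s=(s-1)m+w$ divides it into the halves $B_s^-=((s-1)m,o_s]$ and $B_s^+=(o_s,sm]$. Let $\tilde B_s=B_s$ for $s<\ell$, and $\tilde B_\ell=((\ell-1)m,n]$.

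For every integer $r\ge0$, the exponential series gives
\begin{equation}\label{fact}
r!\,(\sigma^2/c_n)^r\ge e^{-c_n/\sigma^2}.
\end{equation}
Each square $\tilde B_s\times\tilde B_s$ lies in the band. So \eqref{second} and \eqref{fact} give $Z\ge\per S\ge e^{-\ell c_n/\sigma^2}$. By Hadamard's inequality and independence, $\E\det(I+M^*M)\le\prod_j(1+\E\|Me_j\|^2)$. Hence
\begin{equation}\label{apriori}
e^{-Cn}\le Z\le\E\det(I+M^*M)\le e^{Cn}.
\end{equation}

A \emph{scheme} $\CS$ consists of finitely many \emph{row groups} $(U_\alpha,k_\alpha)$ and \emph{column groups} $(V_\alpha,l_\alpha)$. The \emph{ranges} $U_\alpha,V_\alpha$ are subsets of $\{1,\dots,n\}$ and may overlap. The \emph{counts} $k_\alpha,l_\alpha$ are nonnegative integers with $\sum k_\alpha=\sum l_\alpha$. Define
\[
\Phi(\CS)=\sum\Big|M\big[\textstyle\bigcup I_\alpha\,\big|\,\bigcup J_\alpha\big]\Big|^2 .
\]
The sum is over all families of pairwise disjoint sets $I_\alpha\subset U_\alpha$ with $|I_\alpha|=k_\alpha$, and of pairwise disjoint sets $J_\alpha\subset V_\alpha$ with $|J_\alpha|=l_\alpha$. Enlarging a range can only increase $\Phi$. All our schemes will be deterministic.

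\begin{lem}\label{l:rank}
Let $(U,r)$ be a row group of $\CS$, and let $j$ be a column. As a function of $y=(M_{ij})_{i\in U}$, we have $\Phi(\CS)=\|Wy+a\|^2$. Here the linear map $W$ and the vector $a$ depend only on the other entries of $M$, and
\[
\|W\|^2\le\Theta,\qquad\|W\|_{\HS}^2=(r+1)\Theta .
\]
The quantity $\Theta$ is $\Phi$ of the scheme obtained by changing $(U,r)$ to $(U,r+1)$ and adding the column group $(\{j\},1)$.
\end{lem}

\begin{proof}
Fix the sets chosen in all groups other than $(U,r)$. Let $I'$ be the union of these row sets, let $J$ be the union of the column sets, and put $U'=U\setminus I'$. If $j\in J$, the corresponding minors do not depend on $y$. Otherwise, for $I\subset U'$ with $|I|=r$, expansion along column $j$ gives
\[
M[I\cup I'|J]=\sum_{i\in U'\setminus I}(-1)^{\#\{h\in I:\,h<i\}}\,\epsilon_iy_i\,M[I\cup\{i\}\cup I'\,|\,J\cup\{j\}]+a_I .
\]
The signs $\epsilon_i$ do not depend on $I$, and $a_I$ does not depend on $y$. As $I$ varies, the sums form the coordinates of the contraction of the vector $(\epsilon_iy_i)_{i\in U'}$ with
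\[
\omega=\sum_{I''\subset U',\ |I''|=r+1}M[I''\cup I'\,|\,J\cup\{j\}]\,e_{I''}\ \in\ \textstyle\bigwedge^{r+1}\C^{U'}.
\]
Contractions satisfy $\|\iota_v\omega\|\le\|v\|\|\omega\|$ and $\sum_i\|\iota_{e_i}\omega\|^2=(r+1)\|\omega\|^2$. Take the direct sum over all choices of the other sets. The numbers $\|\omega\|^2$ add up to $\Theta$.
\end{proof}

We will combine this lemma with Proposition \ref{p:conc}. That proposition bounds $\|Wx+a\|^2$ from below up to a factor $e^{-D}$, where $D\ge0$ vanishes with probability at least $1-Ce^{-\kappa r}$ when $r\|W\|^2\le\|W\|_{\HS}^2$. We call such a variable $D$ a \emph{loss of order $r$}. In our applications $x$ consists of at most $c_n$ entries of $X$, and $(W,a)$ is independent of $x$. We claim that
\begin{equation}\label{losses}
\text{a sum of at most $2nc_n$ losses of order at least $k$ is $o(n)$ in probability.}
\end{equation}
In case (i), the sum is nonzero with probability at most $Cnc_ne^{-\kappa k}\to0$. In case (ii), its mean is at most $Cnc_n^{1+\beta/4}e^{-\kappa k/2}=o(n)$. Apart from $b\to\infty$, assumption (c) is used only through \eqref{losses}.

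\subsection{Deleting rows and columns}

Let $\CS_0$ have, for each $s$, the three row groups $(B_s^-,k)$, $(B_s^+,k)$, $(B_s,2k)$ and the column group $(B_s,4k)$. We show that
\begin{equation}\label{step1}
\E\Phi(\CS_0)\ge Z\,e^{-C\delta n-o(n)}.
\end{equation}
By Lemma \ref{l:stable}, the polynomial
\begin{equation}\label{P}
P(\mathbf p,\mathbf q)=\sum_{|I|=|J|}\E|M[I|J]|^2\prod_{i\notin I}p_i\prod_{j\in J}q_j
\end{equation}
is stable. On each of the $2\ell$ halves $h=B_s^\pm$, set all $p_i$ equal to one variable $p_h$, and all $q_j$ equal to one variable $q_h$. At the indices larger than $\ell m$, set $p_i=1$ and $q_j=0$. We obtain a stable polynomial $P_0$ of degree at most $w$ in each of $4\ell$ variables.

The coefficient of $\prod_hp_h^w$ in $P_0$ is $Z$. The coefficient $Z'$ of $\prod_hq_h^w$ is the expected squared modulus of the principal minor on $(\ell m,n]$. Thus $Z'\ge e^{-c_n/\sigma^2}$ by \eqref{second} and \eqref{fact}. For positive values of the variables, $P_0$ dominates every weighted geometric mean of these two terms. With $\theta=2k/w\le2\delta$, this gives
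\[
P_0\ge Z^{1-\theta}(Z')^{\theta}\prod_hp_h^{w-2k}q_h^{2k}.
\]
By Lemma \ref{l:cap}, the coefficient of $\prod_hp_h^{w-2k}q_h^{2k}$ is at least $(w+1)^{-4\ell}Z^{1-\theta}(Z')^\theta$. This coefficient is the sum of $\E|M[I|J]|^2$ over the pairs $I,J\subset[1,\ell m]$ having exactly $2k$ elements each in every half. Every such pair occurs in $\Phi(\CS_0)$. Since $\ell\log(w+1)=o(n)$, \eqref{step1} follows from \eqref{apriori}.

\subsection{Revealing the entries}

For $j\in\tilde B_s$, the support of the $j$th column of $X$ is the disjoint union of
\[
U_j^-=[j-b,o_s]\supset B_s^-\qquad\text{and}\qquad U_j^+=(o_s,j+b]\supset B_s^+ .
\]
We reveal these $2n$ pieces of columns one at a time. For each $s$, we first take the pieces $U_j^+\times\{j\}$ in increasing order of $j\in\tilde B_s$, and then the pieces $U_j^-\times\{j\}$ in decreasing order of $j$. In both lists the sets of rows increase. Just before revealing $U_j^\pm\times\{j\}$, we enlarge the range of the row group that began as $(B_s^\pm,k)$ to $U_j^\pm$.

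Let $\CS_r$ and $\CF_r$ be the scheme and the $\sigma$-algebra after $r$ steps, and put $\Lambda_r=\E[\Phi(\CS_r)\mid\CF_r]$. Since the ranges increase,
\[
\E[\Lambda_r\mid\CF_{r-1}]\ge\Lambda_{r-1}.
\]
Let $x$ be the piece revealed at step $r$. By Lemma \ref{l:rank} we can write $\Lambda_r=\|Wx+a\|^2$, where $(W,a)$ is $\CF_{r-1}$-measurable and the norm is that of the vector-valued $L^2$ space of the entries not yet revealed. Averaging over those entries preserves the two relations of the lemma, with $\Theta$ replaced by its average. Hence $k\|W\|^2\le\|W\|_{\HS}^2$. Proposition \ref{p:conc} gives
\[
\Lambda_r\ge e^{-D_r-D_r'}\Lambda_{r-1},
\]
where $D_r$ is a loss of order $k$ and $\E D_r'\le\eta_k=o(1)$. We multiply these inequalities and use \eqref{losses}, Markov's inequality and \eqref{step1}. With high probability,
\begin{equation}\label{step2}
\Phi(\CS_{2n})\ge Z\,e^{-C\delta n}.
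\end{equation}

\subsection{Restoring the rows and columns}

\begin{lem}\label{l:pivot}
Let $(U,r)$ be a row group and $(V,l)$ a column group of $\CS$. Suppose that $r,l\ge1$ and that $U\times V$ lies in the band. Let $\CS'$ be obtained by lowering both $r$ and $l$ by one. Then
\[
\Phi(\CS')\ge e^{-D}\,\kappa'\,\frac{rl}{c_n^2}\,\Phi(\CS),\qquad\kappa'=\min(1,\kappa\sigma^2),
\]
where $D$ is a sum of at most $c_n$ losses of order $\max(r,l)$.
\end{lem}

\begin{proof}
By transposition we may assume $r\ge l$. For $j\in V$, apply Lemma \ref{l:rank} to $\CS'$, its group $(U,r-1)$, and the column $j$. The resulting quantity $\Theta_j$ is the part of $\Phi(\CS)$ in which $j$ belongs to the set chosen from the group $(V,l)$. Thus $\sum_{j\in V}\Theta_j=l\,\Phi(\CS)$. We apply Proposition \ref{p:conc} to $(x_{ij})_{i\in U}$, conditionally on all other entries, and get
\[
\Phi(\CS')\ge\kappa e^{-D_j}\frac{\sigma^2}{c_n}\,r\,\Theta_j ,
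\]
with a loss $D_j$ of order $r$. Take $D=\sum_{j\in V}D_j$, and average over $j$ using $|V|\le c_n$.
\end{proof}

The lemma is an inequality between two functions of the same matrix $M$. It can therefore be applied repeatedly, even if the same entries are involved several times. We call each application a \emph{step}, and we start from $\CS_{2n}$.

First we exhaust the enlarged row groups. Their ranges are $(o_s,\max\tilde B_s+b]$ and $[\min\tilde B_s-b,o_s]$. We pair the former with the column group on $B_{s+1}$, and the latter with the column group on $B_{s-1}$. In the periodic case we read $B_{\ell+1}=B_1$ and $B_0=B_\ell$. In the non-periodic case we read $B_{\ell+1}=B_\ell$ and $B_0=B_1$. Since $3m\le b$, all these rectangles lie in the band. Each column group is used by exactly two row groups, so its count falls from $4k$ to $2k$. Now every $B_s$ carries one row group and one column group, both with count $2k$.

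Next we pair the two groups on $B_1$ until both counts equal $k$. Suppose that the groups on $B_s$ have count $k$, where $s<\ell$. We exhaust the row group on $B_s$ against the column group on $B_{s+1}$, and the column group on $B_s$ against the row group on $B_{s+1}$. The groups on $B_{s+1}$ then have count $k$. Continuing in this way, we arrive at $\Phi_k$, where
\[
\Phi_r:=\sum_{I,J\subset B,\ |I|=|J|=r}|M[I|J]|^2,\qquad B:=B_\ell .
\]
In every step so far, one of the two counts was at least $k$. So \eqref{losses} applies to the losses incurred.

Finally, we pair the two groups on $B$ until their count is $r_0=\lfloor\sqrt b\rfloor$. The probability that any loss in these last steps is nonzero is at most $Ckc_ne^{-\kappa r_0}=o(1)$.

It remains to multiply the factors $\kappa'rl/c_n^2$, each of which is at most one. If we continued until all counts were zero, there would be $N=4k\ell\le2\delta n$ steps. Each group would contribute the factorial of its initial count, and all initial counts are at least $k$. So the product is at least
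\[
\big(\kappa'k^2/(ec_n)^2\big)^N\ge e^{-C\delta\log(1/\delta)n}.
\]
Together with \eqref{step2}, this shows that with high probability
\begin{equation}\label{step3}
\min(\Phi_k,\Phi_{r_0})\ge Z\,e^{-C\delta\log(1/\delta)n}.
\end{equation}

\subsection{The last block}

Suppose first that $M_{B^c,B^c}$ is invertible almost surely. Its Schur complement in $M$ has the form
\[
\frac{\sigma}{\sqrt{c_n}}(\Sigma+X_{B,B}),
\]
where $\Sigma$ is independent of the $m\times m$ iid matrix $X_{B,B}$. Let $s_1\le\dots\le s_m$ be the singular values of the Schur complement, and put $\mathcal D=|\det M_{B^c,B^c}|^2$. By the Cauchy--Binet formula, $\Phi_r/\mathcal D$ is the elementary symmetric function of degree $m-r$ in the $s_i^2$. Therefore
\begin{equation}\label{esym}
\mathcal D\prod_{i>r}s_i^2\le\Phi_r\le\binom mr\mathcal D\prod_{i>r}s_i^2 .
\end{equation}

Put $q=\lfloor k/2\rfloor$. By \eqref{esym}, $s_q^{2(k-q)}\Phi_k\le2^m\Phi_q$. With high probability we have $\Phi_q\le\det(I+M^*M)\le e^{Cn}$ and $\Phi_k\ge e^{-Cn}$, by \eqref{apriori} and \eqref{step3}. Hence $s_q\le e^{Cn/k}$. Also $\|X_{B,B}\|\le m^2$ with high probability. It follows that, with high probability, $\Sigma$ has at least $q\ge\delta m/5$ singular values bounded by
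\[
T=\sigma^{-1}\sqrt{c_n}\,e^{Cn/k}+m^2 .
\]
This last event depends only on $\Sigma$. We condition on $\Sigma$ and apply Proposition \ref{p:lsv}. It gives $s_1\ge\sigma c_n^{-1/2}T^{-6}$ with high probability. On this event, \eqref{esym} yields
\[
|\det M|^2=\Phi_0\ge s_1^{2r_0}m^{-r_0}\Phi_{r_0}\ge e^{-o(n)}\Phi_{r_0},
\]
because $r_0(n/k+\log b)=o(n)$. Choosing $\delta$ small in \eqref{step3} proves \eqref{goal}.

In general, $M_{B^c,B^c}-\zeta I$ is invertible almost surely for all but countably many $\zeta\in\C$. Our probability bound is uniform in $A$, so it holds for $M-\zeta I$ whenever $\zeta$ is such a number and $|\zeta|\le1$. For fixed $n$, let $\zeta\to0$ through these numbers. Both sides of the inequality in \eqref{goal} are continuous in $\zeta$, so the reverse Fatou lemma gives the same bound for $M$. This proves \eqref{quenched}.

\subsection{Convergence of the ESD}

Let $v_n=\frac1{2n}\log Z_n$, and let $O\subset\C$ be a disc. By \eqref{apriori}, the functions $v_n$ are uniformly bounded on $O$. By the inequalities of Schur and Jensen, with $dz$ denoting area,
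\begin{equation}\label{L2}
\E\int|\lambda|^2d\mu_n\le\frac1n\E\|Y\|_{\HS}^2\le C,\qquad
\E\int_Ou_n^2\,dz\le\E\iint_O\log^2|\lambda-z|\,dz\,d\mu_n(\lambda)\le C_O .
\end{equation}
These bounds do not use (c). They give uniform integrability, so \eqref{quenched} implies $\E\int_O|u_n-v_n|\,dz\to0$. Taking Laplacians, $\E|\int f\,d\mu_n-\int f\,d\nu_n|\to0$ for $f\in C_c^\infty(\C)$. The measures $\E\mu_n$ are tight by \eqref{L2}, and hence so are the $\nu_n$. The convergence therefore extends to bounded continuous $f$. \qed

\begin{rem}\label{r:limit}
Suppose that $v_n\to v$ pointwise. Then $\mu_n$ converges weakly in probability to the probability measure $\mu=\frac1{2\pi}\Delta v$. The function $g_O(\lambda)=\int_O\log|\lambda-z|\,dz$ is continuous, bounded below, and of logarithmic growth. By \eqref{L2},
\[
\int_Ov\,dz=\lim_n\E\int g_O\,d\mu_n=\int g_O\,d\mu .
\]
In particular, $\mu$ determines $v$ almost everywhere.
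\end{rem}

\section{Proof of Theorem \ref{t:per}}\label{s:per}

By Remark \ref{r:limit}, it remains to compute $\lim\frac1n\log Z_n(z)$. For use in the next two sections, we allow a tilted variance profile. For $t\in\R$, let
\[
s^t_{ij}=\frac{\sigma^2}{c_n}e^{2td/b}\quad\text{if }j-i\equiv d\pmod n\text{ with }|d|\le b,
\]
and let $s^t_{ij}=0$ otherwise. All row and column sums of $S^t=(s^t_{ij})$ equal one number $\sigma_{n,t}^2$. As $b\to\infty$, we have $\sigma_{n,t}^2\to\sigma_t^2$ locally uniformly in $t$. For a circulant matrix $A$, write
\[
L_A(u)=\frac1n\log\det(uI+A^*A).
\]

We note that $L_A$ is increasing and $L_A'(u)\le1/u$. The same is true of the integral in \eqref{V}. Hence, for $0<\eps<s$, restricting $u$ to $[\eps,s]$ changes the supremum in \eqref{V} by at most $\eps/s$. It follows that $V$ is continuous in $(H,s,z)$, if $H$ varies weakly with bounded second moment.

\begin{lem}\label{l:lower}
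Let $M$ have independent entries with circulant mean $A$ and variances $S^t$. Then
\[
\frac1n\log\E|\det M|^2\ge\sup_{u>0}\{L_A(u)-u/\sigma_{n,t}^2\}.
\]
\end{lem}

\begin{proof}
Let $M_s$ have mean $A$ and variances $s\hat s_{ij}$, where $\hat s_{ij}=s^t_{ij}/\sigma_{n,t}^2$. Put
\[
F(s,v)=\frac1n\log\sum_{|I|=|J|}v^{2|I|}\,\E|M_s[I|J]|^2 .
\]
For $v>0$, let $\mathsf P$ be the probability measure on pairs $(I,J)$ proportional to the summands. By cyclic invariance, all the probabilities $\mathsf P(i\in I)$ and $\mathsf P(j\in J)$ equal one number $\rho$. Thus $\partial_vF=2\rho/v$.

By \eqref{second}, the derivative of $\E|M_s[I|J]|^2$ with respect to the variance of the entry $(i,j)$ is $\E|M_s[I\cup\{i\}|J\cup\{j\}]|^2$, when $i\notin I$ and $j\notin J$. Therefore
\[
\partial_sF=\frac1{nv^2}\sum_{i,j}\hat s_{ij}\,\mathsf P(i\in I,\ j\in J).
\]
The joint generating polynomial of the indicators of $\{i\notin I\}$ and $\{j\in J\}$ is a rescaled specialization of \eqref{P} for $M_s$, so it is stable. By Lemma \ref{l:ray}, these two events are negatively correlated. That is, $\mathsf P(i\in I,\ j\in J)\ge\rho^2$, and so
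\[
\partial_sF\ge\tfrac14(\partial_vF)^2 .
\]
For fixed $s,v>0$, the derivative of $\theta\mapsto F(\theta s,(1-\theta)v)$ on $(0,1)$ is thus at least $\frac s4(\partial_vF)^2-v\,\partial_vF\ge-v^2/s$. Hence $F(s,0)\ge F(0,v)-v^2/s=L_A(v^2)-v^2/s$. Take $s=\sigma_{n,t}^2$.
\end{proof}

\begin{lem}\label{l:upper}
Fix $t$ and $z$, and let $b\to\infty$. Let $A$ be circulant, and suppose that the ESD of $A+zI$ converges weakly to $H$ with bounded second moments. Let $M'$ have independent entries with variances at most $s^t_{ij}$. Suppose that its mean $A'$ agrees with $A$ outside a set of rows, and that the rows of $A'$ in this set have total squared norm $o(n)$. Then
\[
\limsup_n\frac1n\log\E|\det M'|^2\le2V(H,\sigma_t^2;z).
\]
\end{lem}

\begin{proof}
Fix $\tau>\tau'>\sigma_t^2$ and $\eps>0$. Partition $\{1,\dots,n\}$ into intervals $Q_1,\dots,Q_N$ with lengths between $\lfloor\sqrt b\rfloor$ and $2\lfloor\sqrt b\rfloor$, so that $N=o(n)$. Put $\bar s_{ir}=\max_{j\in Q_r}s^t_{ij}$. For large $n$ we have $\sum_r|Q_r|\bar s_{ir}\le\tau'$ for every $i$.

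Let $l_r=|J\cap Q_r|$. We group the bijections $I\to J$ according to the interval to which each row is sent. This gives
\[
\per(S^t_{I,J})\le\prod_r\frac{l_r!}{|Q_r|^{l_r}}\ \prod_{i\in I}\sum_r|Q_r|\bar s_{ir}
\le\prod_rl_r!\Big(\frac{\tau'}{|Q_r|}\Big)^{l_r}=\E\prod_{j\in J}y_j .
\]
Here $y_j=\tau'\mathcal E_r/|Q_r|$ for $j\in Q_r$, and the $\mathcal E_r$ are independent standard exponential variables. By \eqref{second} and Cauchy--Binet,
\[
\E|\det M'|^2\le\E\det(\diag(y)+A'^*A').
\]
Let $E$ consist of the exceptional rows of $A'$. Then $A'^*A'\le A^*A+E^*E$ as quadratic forms, and hence
\[
\det(\diag(y)+A'^*A')\le e^{\|E\|_{\HS}^2/\eps}\det(\eps I+\diag(y)+A^*A).
\]
The function $\log\det$ is concave, and $A^*A$ is invariant under cyclic shifts. Averaging over the shifts of $y$ bounds the last determinant by $\exp(nL_A(\eps+\bar y))$, where $\bar y=\frac{\tau'}n\sum_r\mathcal E_r$. Moreover,
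\[
nL_A(\eps+\bar y)\le n\sup_{u>0}\{L_A(u)-u/\tau\}+\frac{n\eps}\tau+\frac{\tau'}\tau\sum_r\mathcal E_r .
\]
The exponential of the last term has mean $(1-\tau'/\tau)^{-N}=e^{o(n)}$. Since $A$ is normal, the supremum tends to $2V(H,\tau;z)$. Now let $\eps\downarrow0$ and $\tau\downarrow\sigma_t^2$.
\end{proof}

Apply both lemmas with $t=0$ and $A=R/\sqrt{c_n}-zI$. They give $v_n(z)\to V(H,\sigma^2;z)$, which proves Theorem \ref{t:per}. \qed

\section{Non-periodic band matrices: proof of Theorem \ref{t:nonper}}\label{s:nonper}

Fix $z$, and write $V(t)=V(H_t,\sigma_t^2;z)$, $M=Y-zI$ and $Z=Z_n(z)$. We must show that $\frac1n\log Z\to2\min_tV(t)$. Define
\[
M^t_{ij}=e^{t(j-i)/b}M_{ij}.
\]
The matrix $M^t$ is similar to $M$. Let $A^t$ be the circulant matrix with symbol $a_n(e^{t/b}\zeta)-z$. By filling in the two corners of $M^t$ with independent entries, we obtain a periodic matrix $M^t+E^t$ with mean $A^t$ and variances $S^t$.

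By Parseval's identity, the derivatives of $a_n(e^{t/b+i\theta})$ in $\theta$ and in $t$ have $L^2(d\theta)$ norms $O(b)$ and $O(1)$, for bounded $t$. The eigenvalues of $A^t+zI$ are the values of this function at $n$ equally spaced angles. For Lipschitz test functions, the resulting Riemann sums have error $O(b/n)=o(1)$, and the integrals are equicontinuous in $t$. So the ESD of $A^t+zI$ converges to $H_t$ locally uniformly in $t$, with bounded second moments. In particular, $V$ is continuous.

The mean of $M^t$ differs from $A^t$ in at most $2b$ rows, and these rows have bounded norms. Lemma \ref{l:upper} gives
\[
\limsup_n\frac1n\log Z\le2V(t)\qquad\text{for every }t.
\]

For the lower bound, let $\Gamma_1=[1,b]$, $\Gamma_2=(n-b,n]$ and $\Gamma=\Gamma_1\cup\Gamma_2$. The matrix $E^t$ is supported on $\Gamma\times\Gamma$, so
\[
\det(M^t+E^t)=\sum_{I,J\subset\Gamma,\ |I|=|J|}\pm\det(E^t_{I,J})\,M^t[I|J].
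\]
The sum of the squared moduli of the minors of $E^t$ is $\det(I+E^{t*}E^t)$. By Hadamard's inequality, its mean is at most $e^{Cb(1+|t|)}$. The Cauchy--Schwarz inequality and independence give
\begin{equation}\label{corner}
\E|\det(M^t+E^t)|^2\le e^{Cb(1+|t|)}\sum_{I,J\subset\Gamma}\E|M^t[I|J]|^2 .
\end{equation}

Let $g_d$ be the sum of $\E|M[I|J]|^2$ over the pairs $I,J\subset\Gamma$ with $|I|=|J|$ and $|I\cap\Gamma_2|-|J\cap\Gamma_2|=d$. We have
\[
M^t[I|J]=\exp\Big(\frac tb\Big(\sum_{i\in I}i-\sum_{j\in J}j\Big)\Big)M[I|J].
\]
So the sum in \eqref{corner} is at most $e^{8b|t|}\sum_dg_de^{2dtn/b}$.

In \eqref{P}, set $p_i=q_i=y$ on $\Gamma_2$, set $p_i=q_i=1$ on $\Gamma_1$, and set $p_i=1$, $q_i=0$ elsewhere. The result is the stable polynomial $\sum_dg_dy^{b-d}$. By Lemma \ref{l:cap},
\[
g_0\ge\frac1{2b+1}\inf_{t\in\R}\sum_dg_de^{2dtn/b}.
\]

Next we compare $g_0$ with $Z$. In the monomial expansion that gives \eqref{second}, keep only the monomials which match the rows $I$ with the columns $J$. This shows that $Z\ge\per(S_{I,J})\,\E|M[I|J]|^2$. For a pair counted in $g_0$, the sets $I$ and $J$ have equally many elements in $\Gamma_1$, and also in $\Gamma_2$. Both squares $\Gamma_1\times\Gamma_1$ and $\Gamma_2\times\Gamma_2$ lie in the band, so $\per(S_{I,J})\ge e^{-2c_n/\sigma^2}$ by \eqref{fact}. There are at most $2^{4b}$ such pairs, whence $g_0\le e^{Cb}Z$.

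Combining these bounds with Lemma \ref{l:lower}, we obtain
\begin{equation}\label{inf}
\frac1n\log Z\ge\inf_{t\in\R}\left[\sup_{u>0}\{L_{A^t}(u)-u/\sigma_{n,t}^2\}-\frac{Cb}n(1+|t|)\right].
\end{equation}
The choice $u=\sigma_{n,t}^2$ shows that the supremum is at least $\log\sigma_{n,t}^2-1\ge|t|-C$. Since $b=o(n)$, the infimum can be restricted to a fixed compact interval. On that interval the expression in brackets converges uniformly to $2V(t)$. The same lower bound shows that $V$ attains its minimum. Thus $\liminf\frac1n\log Z\ge2\min_tV(t)$, and Remark \ref{r:limit} finishes the proof. \qed

\section{Proof of Theorem \ref{t:fail}}\label{s:fail}

Let $R/\sqrt{c_n}$ be the circulant matrix with symbol
\[
a_n(\zeta)=c_n^{-1/2}\sum_{d=1}^b\epsilon_{n,d}\zeta^d,\qquad\epsilon_{n,d}\in\{1,-1\}.
\]
We choose the signs so that, for every $t$, the limit $H_t$ defined in Theorem \ref{t:nonper} is the law of $\sqrt{\gamma_t}\,g$. Here $g$ is a standard complex Gaussian variable and $\gamma_t=\frac12\int_0^1e^{2tx}dx$.

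To see that this is possible, take independent uniform signs. For almost every pair $(\theta,\theta')$, the central limit theorem shows that $a_n(e^{t/b+i\theta})$ and $a_n(e^{t/b+i\theta'})$ converge jointly to independent variables with law $H_t$. Indeed, all mixed covariances are bounded geometric sums divided by $c_n$. So for bounded continuous $\varphi$, the $\theta$-average of $\varphi(a_n(e^{t/b+i\theta}))$ converges in $L^2$ to $\int\varphi\,dH_t$. A diagonal argument gives deterministic signs that work for all rational $t$. The equicontinuity noted in Section \ref{s:nonper} extends this to all $t$.

We have $\gamma_t=\frac12+\frac t2+O(t^2)$ and $\sigma_t^2=1+O(t^2)$. For $0<u\le2$ and $0<\gamma\le1$,
\[
\partial_\gamma\E\log(u+\gamma|g|^2)\ge\E\frac{|g|^2}{2+|g|^2}>0 .
\]
So we can fix a small $t<0$ with $V(H_t,\sigma_t^2;0)<V(H_0,1;0)$. By continuity there is a disc $O$ on which
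\begin{equation}\label{gap}
V(H_t,\sigma_t^2;z)<V(H_0,1;z).
\end{equation}
Gaussian entries satisfy (c)(ii). By Theorem \ref{t:per} and Remark \ref{r:limit},
\begin{equation}\label{gauss}
\E\int g_O\,d\mu_n^{\mathrm G}\to\int_OV(H_0,1;z)\,dz .
\end{equation}

Now let the entries be uniform signs. We say that there is a \emph{cut} at $p$ if $x_{ij}=-\epsilon_{n,j-i}$ whenever $i\le p<j\le i+b$, with indices read modulo $n$. On this event, the corresponding entries of $Y$ vanish. A cut has probability $2^{-b(b+1)/2}\ge n^{-1/2}$ for large $n$. Cuts at $b,2b,\dots,\lfloor n/b\rfloor b$ involve disjoint sets of rows, so they are independent. Hence a cut exists with high probability.

Condition on a cut at $n$. The entries of $Y-zI$ are still independent. Multiply the entry $(i,j)$ by $e^{t(j-i)/b}$, for $1\le i,j\le n$; this is a similarity transformation. The entries in the lower left corner vanish because of the cut. An entry in the upper right corner has mean zero and $j-i=n+d$ with $-b\le d\le-1$. It is multiplied by $e^{t(n+d)/b}\le e^{td/b}$, because $t<0$. The new matrix therefore has variances at most $s_{ij}^t$, and its mean is the non-periodic Toeplitz matrix with symbol $a_n(e^{t/b}\zeta)-z$. By Lemma \ref{l:upper} and cyclic invariance,
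\[
\E\big[|\det(Y-zI)|^2;\ \text{a cut exists}\big]\le n\exp\big(2nV(H_t,\sigma_t^2;z)+o(n)\big).
\]
Markov's inequality shows that $(u_n(z)-V(H_t,\sigma_t^2;z))_+\to0$ in probability for every $z$. By \eqref{L2},
\[
\limsup_n\E\int g_O\,d\mu_n^\pm\le\int_OV(H_t,\sigma_t^2;z)\,dz .
\]
Compare this with \eqref{gap} and \eqref{gauss}. By the second moment bound in \eqref{L2}, the function $f=\min(g_O,T)$ has the required property when $T$ is a sufficiently large constant. \qed

\section{Two probabilistic estimates}\label{s:prob}

The first estimate is a version of the distance lemma of Tao and Vu \cite{TV} for maps of large stable rank.

\begin{prop}\label{p:conc}
There are constants $\kappa\in(0,1)$ and $C$, and a sequence $\eta_k\to0$, depending only on the law of $\xi$, with the following property. Let $x$ consist of $d$ independent copies of $\xi$. Let $W$ be a linear map from $\C^d$ to a Hilbert space, with $k\|W\|^2\le\|W\|_{\HS}^2$, and let $a$ be a vector in that space. Put $\Lambda=\|Wx+a\|^2$. Then there are random variables $D,D'\in[0,\infty]$ such that
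\[
\Lambda\ge\kappa e^{-D}\|W\|_{\HS}^2,\qquad\Lambda\ge e^{-D-D'}\E\Lambda,
\]
and
\[
\Pb(D>0)\le Ce^{-\kappa k},\qquad\E D'\le\eta_k .
\]
If \eqref{holder} holds, then also $\E D\le Cd^{\beta/4}e^{-\kappa k/2}$.
\end{prop}

\begin{proof}
If $W=0$, take $D=D'=0$. Otherwise normalize $\|W\|_{\HS}=1$, and define
\[
\Lambda'=\max(\Lambda,\kappa),\qquad D=\log(\Lambda'/\Lambda),\qquad D'=\log^+(\E\Lambda/\Lambda').
\]
The two lower bounds on $\Lambda$ hold by definition.

\textbf{The probability that $D>0$.} Let $x'$ be an independent copy of $x$. Then
\[
\Pb(\Lambda<\kappa)^2\le\Pb(\|W(x-x')\|<2\sqrt\kappa).
\]
The vector $x-x'$ has the law of $(\epsilon_iy_i)_i$, where the $y_i$ are iid copies of $x_1-x_1'$ and the $\epsilon_i$ are independent uniform signs. Choose $T$ so that $p=\Pb(T^{-1}\le|y_1|\le T)>0$, and let $G=\{i:T^{-1}\le|y_i|\le T\}$. The weights $\|We_i\|^2$ sum to one and are at most $1/k$. By Hoeffding's inequality, $\sum_{i\in G}\|We_i\|^2\ge p/2$ outside an event of probability at most $e^{-p^2k/2}$.

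Condition on a vector $y$ with this property, and on the signs outside $G$. Then $F=\|\sum_i\epsilon_iy_iWe_i\|$ is a convex $T/\sqrt k$-Lipschitz function of the remaining signs, and $(\E F^2)^{1/2}\ge\lambda:=\sqrt{p/2}/T$. By Lemma \ref{l:tal}, its median is at least $\lambda/2$ for large $k$, and $\Pb(F<\lambda/4)\le4e^{-\lambda^2k/(256T^2)}$. This gives the claimed bound if $\kappa$ is small. Bounded values of $k$ are covered by increasing $C$.

\textbf{The mean of $D$.} Some $i$ has $\|We_i\|\ge d^{-1/2}$. Conditioning on the other coordinates and using \eqref{holder}, we get $\Pb(D>s)\le K_0(de^{-s})^{\beta/2}$. Take the geometric mean of this bound and the previous one, and integrate over $s>0$.

\textbf{The mean of $D'$.} We have $\E\Lambda=1+\|a\|^2$. Put $Q=W^*W$, so that $\tr Q=1$ and $\|Q\|_{\HS}^2\le\|Q\|\le1/k$. Then
\[
\Lambda-\E\Lambda=\sum_iQ_{ii}(|x_i|^2-1)+\sum_{i\ne j}Q_{ij}\bar x_ix_j+2\Re\langle Wx,a\rangle .
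\]
Truncating $|x_i|$ at $k^{1/8}$ bounds the $L^1$ norm of the first sum by $k^{-1/4}+2\E[|\xi|^2;|\xi|>k^{1/8}]$. The other two terms have $L^2$ norms at most $\sqrt{2/k}$ and $2\|a\|/\sqrt k$. So $\rho=\Lambda'/\E\Lambda$ satisfies $\E(1-\rho)_+\to0$ as $k\to\infty$, uniformly in $d$, $W$ and $a$.

Since $\|a\|^2\le2\Lambda+2\|Wx\|^2$, we also have $\E\rho^{-1}\le2+3/\kappa$. Finally, $-\log r\le\sqrt{(1-r)/r}$ for $0<r\le1$. By the Cauchy--Schwarz inequality,
\[
\E D'\le\big(\E(1-\rho)_+\big)^{1/2}\big(\E\rho^{-1}\big)^{1/2}\to0 .\qedhere
\]
\end{proof}

The second estimate uses the method of invertibility via distance of Rudelson and Vershynin \cite{RV}. Shifts with a positive proportion of moderate singular values were considered in \cite{JSS}. We need a version in which the threshold $T$ can be arbitrarily large.

\begin{prop}\label{p:lsv}
Fix $0<\gamma<1$. Let $\Xi$ be an $m\times m$ matrix of independent copies of $\xi$. Let $\Sigma$ be a deterministic matrix with at least $\gamma m$ singular values bounded by $T$, where $T\ge m^2$. Then
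\[
\Pb\big(s_{\min}(\Sigma+\Xi)\le T^{-6}\big)\le Cm^{-1/2},
\]
where $C$ depends only on $\gamma$ and the law of $\xi$.
\end{prop}

\begin{proof}
We may assume that $m$ is large. Put $N=\Sigma+\Xi$ and $r=\lfloor\gamma'm\rfloor$, where $\gamma'\le\gamma/2$ will be small. Call a unit vector \emph{spread} if more than $r$ of its coordinates have modulus at least $T^{-2}$.

Choose an orthogonal projection $\Pi$ of rank at least $\gamma m$ with $\|\Pi\Sigma\|\le T$. Consider the distance from one column of $\Pi N$ to the span of at most $r$ given other columns. Conditionally on those columns, it has the form $\|Wx+a\|$, where $W$ is an orthogonal projection of rank at least $\gamma m/2$. By Proposition \ref{p:conc}, it is at least one with probability at least $1-Ce^{-\kappa\gamma m/2}$. For small $\gamma'$, a union bound shows that all these distances are at least one, outside an event of exponentially small probability. In that case $\|\Pi Nv\|\ge\|v\|_\infty$ for every $v$ with at most $r$ nonzero coordinates. Moreover, $\|\Xi\|\le m^2$ with probability at least $1-m^{-2}$, and then $\|\Pi N\|\le2T$.

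On these events, every unit vector $v$ with $\|Nv\|\le T^{-1}$ is spread. Otherwise, let $v'$ be obtained from $v$ by setting the coordinates of modulus less than $T^{-2}$ to zero. We would have
\[
m^{-1/2}\le\|v'\|_\infty\le\|\Pi Nv'\|\le T^{-1}+2T\sqrt m\,T^{-2}\le3m^{-3/2},
\]
which is false. The same argument applies to $N^*$. Let $\mathcal G$ be the event that this conclusion holds for both $N$ and $N^*$. Then $\Pb(\mathcal G^c)\le Cm^{-2}$.

For each $j$, choose a unit vector $h_j$ orthogonal to all columns of $N$ other than the $j$th, as a measurable function of those columns. Suppose that $\mathcal G$ holds and that $\|Nv\|\le T^{-6}$ for a unit vector $v$. Then $v$ is spread. Whenever $|v_j|\ge T^{-2}$, we have
\[
\|N^*h_j\|=|h_j^*Ne_j|=|h_j^*Nv|/|v_j|\le T^{-4},
\]
so $h_j$ is spread as well. Therefore
\[
\Pb\big(\mathcal G,\ s_{\min}(N)\le T^{-6}\big)\le\frac1r\sum_{j=1}^m\Pb\big(h_j\text{ is spread},\ |h_j^*Ne_j|\le T^{-4}\big).
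\]

Since $\xi$ is not constant, there are $\lambda,p>0$ such that $\xi$ lies in any given disc of radius $2\lambda$ with probability at most $1-2p$. So for every $\omega$ with $|\omega|=1$, at least one of $\Re(\omega\xi)$ and $\Im(\omega\xi)$ lies in any given interval of length $2\lambda$ with probability at most $1-p$. Condition on a spread vector $h_j$. For at least $r/2$ of its large coordinates the same alternative holds, real or imaginary. We apply Lemma \ref{l:KR} to that part of $h_j^*Ne_j$, using $T^{-4}\le\lambda T^{-2}$. Each probability in the last sum is then at most $C/\sqrt r$, and the result follows.
\end{proof}

\section{Appendix}\label{s:app}

A polynomial is \emph{stable} if it vanishes identically, or if it has no zero with all variables in the open upper half-plane. Stability is preserved by identifying variables, multiplying a variable by a positive constant, differentiating, and setting a variable equal to a real number \cite[Lemma 2.4]{Wag}. The next three lemmas are known in substance, and we include their short proofs.

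\begin{lem}[cf.\ \cite{MSS}, Section 4]\label{l:stable}
If $M$ has independent rows with finite second moments, then the polynomial \eqref{P} is stable.
\end{lem}

\begin{proof}
Let $v_i^*$ be the rows of $M$, and put $G_i=\E v_iv_i^*$. By Cauchy--Binet, $P=\E\det(\diag(\mathbf q)+\sum_ip_iv_iv_i^*)$. We claim that
\[
P=\prod_i(1+p_i\partial_{y_i})\det\Big(\diag(\mathbf q)+\sum_iy_iG_i\Big)\Big|_{y=0}.
\]
For deterministic rows this holds because the determinant is affine in each $y_i$. The right side is affine in each $G_i$ separately, so the general case follows by independence.

The determinant on the right is stable in $(\mathbf q,y)$, since the matrix has positive definite imaginary part when all variables are in the upper half-plane. If $f\not\equiv0$ is stable, then $\Im(\partial_{y_i}f/f)\le0$ there, whereas $\Im(-1/p_i)>0$. Hence $f+p_i\partial_{y_i}f$ is stable.
\end{proof}

\begin{lem}[A weak form of the capacity inequality of Gurvits \cite{Gur}]\label{l:cap}
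Let $f$ be a stable polynomial with nonnegative coefficients, of degree at most $d$ in each of $r$ variables. Then the coefficient $f_\alpha$ of $y^\alpha$ satisfies
\[
f_\alpha\ge(d+1)^{-r}\inf_{y_1,\dots,y_r>0}\frac{f(y)}{y^\alpha}.
\]
\end{lem}

\begin{proof}
Let $r=1$. A nonzero $f$ has only real roots, so its coefficients are log-concave and have no internal zeros. If $f_\alpha=0$, all nonzero coefficients lie on one side of $\alpha$, and the infimum is zero. Otherwise $f_\alpha y^\alpha$ is the largest term of $f(y)$ for some $y>0$, and the bound follows.

For general $r$, the coefficient of $y_r^{\alpha_r}$ is a stable polynomial in the other variables. Bound it by the case $r=1$ at each positive value of these variables, and use induction.
\end{proof}

\begin{lem}[cf.\ \cite{BBL}]\label{l:ray}
If the real polynomial $f_{00}+f_{10}p+f_{01}q+f_{11}pq$ is stable, then $f_{00}f_{11}\le f_{10}f_{01}$.
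\end{lem}

\begin{proof}
Otherwise the map $p\mapsto-(f_{00}+f_{10}p)/(f_{01}+f_{11}p)$ preserves the upper half-plane, and its graph consists of zeros.
\end{proof}

\begin{lem}[Talagrand \cite{Tal}]\label{l:tal}
Let $F$ be a convex $L$-Lipschitz function of independent uniform signs, with median $m_F$. Then $\Pb(|F-m_F|>s)\le4e^{-s^2/(16L^2)}$ for $s>0$. In particular, $(\E F^2)^{1/2}\le|m_F|+8L$.
\end{lem}

\begin{lem}[Kolmogorov--Rogozin inequality, see \cite{Ess}]\label{l:KR}
For a real random variable $\chi$ and $\lambda>0$, put $\mathcal Q(\chi)=\sup_{y\in\R}\Pb(|\chi-y|\le\lambda)$. If $\chi_1,\dots,\chi_r$ are independent, then
\[
\mathcal Q\Big(\sum_i\chi_i\Big)\le C\Big(\sum_i\big(1-\mathcal Q(\chi_i)\big)\Big)^{-1/2},
\]
where $C$ is an absolute constant.
\end{lem}

\begin{thebibliography}{99}
\bibitem{Bai} Z. D. Bai. Circular law. \emph{Ann. Probab.} 25 (1997).
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22 (2009).
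\bibitem{DS} R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98 (2007).
\bibitem{Ess} C. G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5 (1966).
\bibitem{FM} Y. V. Fyodorov and A. D. Mirlin. Scaling properties of localization in random band matrices: a $\sigma$-model approach. \emph{Phys. Rev. Lett.} 67 (1991).
\bibitem{Gin} J. Ginibre. Statistical ensembles of complex, quaternion, and real matrices. \emph{J. Math. Phys.} 6 (1965).
\bibitem{Gir} V. L. Girko. Circular law. \emph{Theory Probab. Appl.} 29 (1985).
\bibitem{Gur} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15 (2008).
\bibitem{Han} Y. Han. The circular law for non-Hermitian random band matrices: optimal bandwidth, periodic profile and discrete law. arXiv:2609.01295.
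\bibitem{HS} Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.
\bibitem{HN} N. Hatano and D. R. Nelson. Localization transitions in non-Hermitian quantum mechanics. \emph{Phys. Rev. Lett.} 77 (1996).
\bibitem{Hir} I. I. Hirschman. The spectra of certain Toeplitz matrices. \emph{Illinois J. Math.} 11 (1967).
\bibitem{JJLO} V. Jain, I. Jana, K. Luh and S. O'Rourke. Circular law for random block band matrices with genuinely sublinear bandwidth. \emph{J. Math. Phys.} 62 (2021).
\bibitem{JSS} V. Jain, A. Sah and M. Sawhney. On the smoothed analysis of the smallest singular value with discrete noise. \emph{Bull. Lond. Math. Soc.} 54 (2022).
\bibitem{JS} I. Jana and A. Soshnikov. Distribution of singular values of random band matrices; Marchenko--Pastur law and more. arXiv:1610.02153.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182 (2015).
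\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218 (2008).
\bibitem{SSS} A. Sah, J. Sahasrabudhe and M. Sawhney. The sparse circular law, revisited. \emph{Bull. Lond. Math. Soc.} 57 (2025).
\bibitem{SS} P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. \emph{Math. Scand.} 8 (1960).
\bibitem{Sni} P. \'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.} 193 (2002).
\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995).
\bibitem{TV} T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. \emph{Ann. Probab.} 38 (2010).
\bibitem{Tik} K. Tikhomirov. On pseudospectrum of inhomogeneous non-Hermitian random matrices. arXiv:2307.08211.
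\bibitem{Wag} D. G. Wagner. Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.} 48 (2011).
\bibitem{WSW} H.-Y. Wang, F. Song and Z. Wang. Amoeba formulation of non-Bloch band theory in arbitrary dimensions. arXiv:2212.11743.
\bibitem{Wig} E. P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. \emph{Ann. of Math.} 62 (1955).
\bibitem{Zho} P. Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844.
\end{thebibliography}

\end{document}
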